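# Q-Learning With Function Approximation Is Hard at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Zap Q-learning and GQ-learning were designed so that convergence would survive function approximation. Their guarantees rest on non-degeneracy conditions. One might hope that a better design could do without these conditions, at least when the basis is ideal and exploration is not an issue.

This paper identifies a computational obstruction. Fix any discount factor. Consider models with $K$ actions, an orthonormal basis of dimension $d$ whose span contains the optimal Q-function, and transition probabilities within a factor of two of i.i.d. sampling. Polynomially many samples are known to suffice for these models. Three results are obtained:

(i) Any algorithm that learns a near-optimal policy in time polynomial in $d$ and $K$ would solve learning parity with noise in dimension $n$ in time $\exp(O(n^{2/3}\log n))$. The algorithm may use any architecture and any exploration rule.

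(ii) Unconditionally, for each large fixed $K$, a method that works through mean vector fields needs $d^{\Omega(\log K)}$ evaluations or precision $d^{-\Omega(\log K)}$.

(iii) A Q-learning recursion with a suitable nonlinear architecture succeeds using $d^{O(\log K)}$ operations. The exponent in (ii) is therefore of the right order.

**Keywords:** Reinforcement learning, Q-learning, Stochastic approximation, Computational complexity

## 1 Introduction

Since Baird's counterexample [1], the theory of Q-learning with function approximation has advanced by repairing algorithms. An example shows that a recursion fails, and a new recursion is designed to avoid the failure. This paper asks whether that process can end in an algorithm that is both efficient and correct whenever the function class contains the answer.

Most designs are stochastic approximation (SA) recursions for a root-finding problem:

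$$
\theta_{n+1}=\theta_n+\alpha_{n+1}G_nf(\theta_n,\Phi_{n+1}),\qquad
\bar f(\theta)=\mathsf E\big[\zeta_n\big(r(X_n,U_n)+\beta\underline Q^\theta(X_{n+1})-Q^\theta(X_n,U_n)\big)\big]. \tag{1}
$$

Here $\underline Q(x)=\max_uQ(x,u)$, and $\bar f$ is the steady-state mean of $f$. The designer chooses the family $\{Q^\theta\}$, the eligibility vectors $\zeta_n$, and the gain $G_n$.

Chen, Devraj, Bušić and Meyn [4] allow nonlinear families, and choose the gain so that the associated ODE is a regularized Newton–Raphson flow. The flow is bounded if $\|\bar f\|$ is coercive. It reaches a root if in addition $A(\theta)^{\mathsf T}\bar f(\theta)\ne0$ away from the roots, where $A=\partial\bar f$. Mehta and Meyn [18] observe that these conditions have not been validated even for linear function approximation. They also show that $\bar f$ can have a second root when the basis is ideal.

Such examples concern particular choices of $Q^\theta$, $\zeta_n$ and $G_n$. The next result concerns all choices, and all other algorithms. Call a model *benign* if $Q^*$ lies in the span of a given orthonormal basis, and every next-state distribution is within a factor of two of one fixed distribution. The *loss* of an algorithm is the expected suboptimality, measured by $Q^*$, of its action after training. Precise definitions are in Section 2, and the proof is in Appendix B.

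**Theorem 1.1.** *Fix a rational discount factor $\beta\in(0,1)$. Suppose that some algorithm attains loss at most $\beta/100$ on every benign model, in time polynomial in the dimension $d$, the number of actions $K$, and the length of a state description. Then learning parity with noise (LPN) in dimension $n$ can be solved in time $\exp(O(n^{2/3}\log n))$.*

The fastest known algorithms for LPN take time $2^{O(n/\log n)}$ [3]. At $\beta=0$ the learning problem is linear regression. Theorem 1.1 says that any fixed amount of bootstrapping changes its complexity.

The contributions are as follows:

(i) Prop. 2.1 turns a reward that is *approximately* linear into a Q-function that is *exactly* linear. Applied along a chain of independent secrets, it gives benign models that an efficient observer cannot tell from noise (Thm. 2.2).

(ii) The same construction gives an unconditional lower bound for algorithms based on mean vector fields (Thm. 2.3).

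(iii) Thm. 2.4 gives an upper bound of matching order. Under the LPN hypothesis stated in Section 2.3, the complexity of the problem lies between $\exp((\log dK)^{3/2-o(1)})$ and $\exp(O(\log^2dK))$.

**Literature review.** GQ-learning [17] and Zap Q-learning [6, 4] obtain stability through the gain. Target networks with truncation give error bounds in terms of the failure of the function class to be closed under the Bellman operator [5].

When only $Q^*$ is assumed to lie in the class, sample-complexity lower bounds are known [23, 22, 8]. None applies to benign models. Indeed, the tournament algorithm of Xie and Jiang [24], applied to a net of the linear class, needs only polynomially many samples. Its running time is exponential in $d$. Theorem 1.1 is evidence that its guarantee cannot be obtained in polynomial time, even for linear classes.

The closest computational lower bounds are those of Kane et al. [13, 14]. They also assume linear $Q^*$, and they need few actions and only worst-case complexity assumptions. Their horizon grows with $d$, and the difficulty is to reach a rewarding state. Golowich, Moitra and Rohatgi [10] use LPN to show that exploration in block MDPs is harder than regression. Here the discount factor is fixed, and every policy visits essentially the same states. The price is that $K$ must grow, which Thm. 2.4 shows is unavoidable.

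Several tools are borrowed:

- Noisy parities are a standard source of hardness in agnostic learning [12]. The polynomial approximation of a conjunction is from [20], and the hybrid argument is from [9].
- Small uniform misspecification is known to cause statistical hardness [7], and geometrically attenuated signals appear in [22, 23].
- The proof of Thm. 2.3 uses the statistical query method [15, 2].
- The upper bound adapts defensive forecasting [21]. It is related to low-degree multicalibration [11] and to the $L_p$ analysis of value iteration [19].

## 2 The Complexity of Q-Learning with an Ideal Basis

### 2.1 A Test Class for Algorithm Design

Consider a Markov decision process (MDP) with finite state space $\mathsf X$, actions $\mathsf U=\{1,\dots,K\}$, transition matrices $P_u$, and reward function $|r|\le1$. The Q-function is the unique solution of

$$
Q^*(x,u)=(TQ^*)(x,u):=r(x,u)+\beta\sum_{x'}P_u(x,x')\underline Q^*(x'). \tag{2}
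$$

A basis $\psi:\mathsf X\times\mathsf U\to\mathbb R^d$ is given, and $d,K\ge2$. The rational number $\beta\in(0,1)$ is fixed throughout, and implied constants may depend on it. The model is **benign** if the following hold:

**B1.** $Q^*=\psi^{\mathsf T}\theta^*$ for some $\theta^*\in\mathbb R^d$.

**B2.** There is a pmf $\nu$ such that $\frac12\nu\le P_u(x,\cdot)\le2\nu$ for all $x,u$. The initial state has law $\nu$.

**B3.** The components of $\psi$ are orthonormal when $x\sim\nu$ and $u$ is independent and uniform. Moreover, $\|\psi(x,u)\|^2\le2d$.

Let $\varpi$ be the steady-state law under uniformly random actions. By B2, its state marginal lies between $\nu/2$ and $2\nu$, and it is approached at rate $2^{-n}$ in total variation.

An *agent* observes $X_n$, $r(X_n,\cdot)$ and $\psi(X_n,\cdot)$ at each time. It chooses $U_n$ by any randomized computation on the history, and stops at a prescribed time $N$. Its **loss** is

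$$
\mathsf E[\Gamma(X_N,U_N)],\qquad \Gamma(x,u):=\underline Q^*(x)-Q^*(x,u). \tag{3}
$$

Small loss is a weak requirement. A policy $\phi$ that is $\varepsilon$-optimal on average from $\nu$ satisfies $\mathsf E_\nu[\Gamma(X,\phi(X))]\le\varepsilon$. By B2, an algorithm that learns such a policy and then applies it has loss at most $2\varepsilon$.

### 2.2 From Approximate to Exact Linearity

An action affects both the next reward and the choices available at the next state. Suppose the mean reward $g$ is close to a function $q$ in the span of the basis. The difference $q-g$ can be made up by slightly changing the probability that the next state offers an unusually good action.

Let $\Omega$ be a finite set, and let $\pi$ be a positive pmf on *levels* $\{1,\dots,L\}$. Each level $i$ has

- a weight $c_i\in(0,\frac14]$ and a successor level $i^+$;
- functions $q_i,g_i:\Omega\to[-1,1]$;
- two pmfs $\mu_i^+,\mu_i^-$ on $\Omega$.

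With $\omega_1,\dots,\omega_K$ i.i.d. from $\mu_i^\pm$, define

$$
v_i^\pm=\mathsf E\big[\max_uq_i(\omega_u)\big],\qquad
\Delta_i=\frac{v_i^+-v_i^-}2,\qquad
b_i(\omega)=\frac{c_i\,[q_i(\omega)-g_i(\omega)]}{\beta\,\pi_{i^+}c_{i^+}\Delta_{i^+}}. \tag{4}
$$

Assume that $\Delta_i>0$ and $|b_i|\le\frac14$ for each $i$.

A state is $x=(y,i,\omega_1,\dots,\omega_K)$ with $y\in\{\pm1\}$, and the reward is $r(x,u)=y$. Under action $u$, the next state is generated as follows:

1. Draw a sign $y'$ with mean $c_ig_i(\omega_u)$, and independently a level $i'\sim\pi$.
2. Independently of $y'$, draw a sign $\sigma$. Its mean is $b_i(\omega_u)$ if $i'=i^+$, and zero otherwise.
3. Draw $\omega'_1,\dots,\omega'_K$ i.i.d. from $\mu_{i'}^\sigma$.

Let $\nu$ be the law of the result when both signs are fair. The sign $\sigma$ is only a device for sampling, so the MDP is fully observed. The proof of the following is in Appendix A.

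**Proposition 2.1.** *This MDP satisfies B2, and for a constant $\kappa$,*

$$
Q^*(x,u)=y+\beta c_i\,q_i(\omega_u)+\kappa. \tag{5}
$$

### 2.3 A Lower Bound for All Algorithms

In the LPN problem of dimension $n$, an algorithm receives independent samples $(a,\ell)$ with $a$ uniform on $\mathbb F_2^n$. In the *planted* case, $\ell=a\cdot s+\epsilon$. The secret $s$ is uniform and common to all samples, and the noise bits $\epsilon$ are independent with mean $\frac14$. In the *null* case, $\ell$ is an independent fair bit. We say the algorithm *solves* LPN if its acceptance probabilities in the two cases differ by at least $1/(100n)$.

**Hypothesis LPN.** For each $\gamma<1$, no algorithm with running time $2^{n^\gamma}$ solves LPN for infinitely many $n$.

The next theorem is a reduction and does not use the hypothesis. Its proof is in Appendix B.

**Theorem 2.2.** *Let $n=kh$, with integers $k\ge2$ and $h\ge1$. There is a family of benign models sharing the same $\mathsf X$, $r$ and $\psi$, with*

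$$
\log K=O(k\log n),\qquad \log d=O\big(\sqrt k\,(h+\log n)\log n\big), \tag{6}
$$

*and with states of length $\mathrm{poly}(d,K)$, for which the following holds. Suppose an agent uses $N<2^n$ steps and running time $t_{\rm run}$, and has loss at most $\beta/100$ on every member of the family. Then LPN in dimension $n$ can be solved in time $t_{\rm run}\cdot\mathrm{poly}(d,K)$.*

The choice $k=h^2$ gives $\log dK=O(n^{2/3}\log n)$. Under Hypothesis LPN, the agent therefore needs time $\exp((\log dK)^{3/2-o(1)})$. Taking $k$ to be a small power of $h$ shows that superpolynomial time is needed even when $K=d^{o(1)}$.

**Implications of Thm. 2.2.** The agent may use a neural network, a replay buffer, a matrix gain, or parameter-dependent exploration. It may also know the family of models in advance.

It cannot draw repeated transitions from a state of its choice. If it could, sparse sampling [16] would attain any fixed loss in time polynomial in $K$. Under Hypothesis LPN, the double sampling problem [1] is thus a computational barrier for benign models, even though it is not a statistical one.

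### 2.4 A Lower Bound for ODE Methods

Algorithm design in [4] starts from an ODE built out of $\bar f$ and $A$. Each entry of these is a steady-state expectation, which suggests the following model of computation.

A *mean-flow algorithm* has memory $W\ge1$, budget $J$ and tolerance $\tau$. It adaptively chooses $J$ functions $F$ with values in $[-1,1]$. For each, it receives a number within $\tau$ of

$$
\mathsf E_\varpi[F(X_0,U_0,\dots,X_W,U_W)].
$$

It may randomize and perform unlimited computation. It outputs a policy $\phi$, whose *steady-state loss* is $\mathsf E_\varpi[\Gamma(X,\phi(X))]$. The proof of the following is in Appendix C.

**Theorem 2.3.** *There are constants $c,K_0>0$, depending only on $\beta$, with the following property. Fix $K\ge K_0$ and $W\ge1$. For infinitely many $d$ there is a family of benign models, sharing $\mathsf X$, $r$ and $\psi$, on which every mean-flow algorithm with*

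$$
J\le d^{\,c\log K},\qquad \tau\ge d^{-c\log K}
$$

*fails. That is, for some member and some admissible answers, its expected steady-state loss exceeds $\beta/100$.*

This covers discretizations of the Zap and GQ flows, with any nonlinear family $Q^\theta$ and any eligibility vectors of memory $W$. It suffices that the number of parameters, the number of steps, the size of the integrands and the inverse precision be bounded by a polynomial in $d$ whose degree does not depend on $K$. There is no conflict with the stability theorem of [4], which is asymptotic and assumes non-degeneracy.

### 2.5 A Quasi-Polynomial Algorithm

Let $R=1/(1-\beta)$, and let $p$ be the least even integer with $p\ge2\log K/\log(1/\beta)$. For $z=(x,u)$ and $q\in[-R,R]$, define

$$
\zeta(z,q)=(\psi(z),-q)^{\otimes(p-1)}.
$$

Given a tensor $w$ of the same shape, consider the polynomial $\mathcal P(q)=\langle w,\zeta(z,q)\rangle$. Define $Q^w(z)$ by the first of these rules that applies:

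- If $\mathcal P(-R)\le0$, set $Q^w(z)=-R$.
- If $\mathcal P(R)\ge0$, set $Q^w(z)=R$.
- Otherwise, run bisection until $|\mathcal P(q)|\le1$, and set $Q^w(z)=q$.

Let $\bar f(w)$ be the vector field in (1) for this family, with $Z_n=(X_n,U_n)$, eligibility vectors $\zeta_n=\zeta(Z_n,Q^w(Z_n))$, and uniformly random actions. The algorithm is

$$
w_0=0,\qquad w_{j+1}=w_j+\hat f_j,\quad 0\le j<M, \tag{7}
$$

where $\hat f_j$ is an estimate of $\bar f(w_j)$. It outputs a greedy policy for $Q^{w_j}$, with $j$ uniform on $\{0,\dots,M-1\}$. The analysis is in Appendix D.

**Theorem 2.4.** *Let $\varepsilon\in(0,1)$. The following hold for every benign model.*

*(i) The recursion (7) can be implemented as a mean-flow algorithm with memory one and expected steady-state loss at most $\varepsilon$. Its budget and inverse tolerance are $(d/\varepsilon)^{O(\log K)}$.*

*(ii) It can be implemented as an agent with loss at most $\varepsilon$, using $(d/\varepsilon)^{O(\log K)}$ samples and arithmetic operations.*

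Two questions remain open. For general algorithms, there is a gap between the exponents $3/2$ and $2$. The lower bounds also say nothing about the regime in which $K=2$ and $\beta\to1$.

# Appendix

Notation introduced within an appendix is local to it. We write $Y_n$ and $I_n$ for the reward and level components of $X_n$.

## A Proof of Prop. 2.1

The transition law differs from $\nu$ only in the biases of $y'$ and $\sigma$, each of which is at most $\frac14$. Hence $(\frac34)^2\nu\le P_u(x,\cdot)\le(\frac54)^2\nu$, which gives B2.

Let $\bar v=\sum_i\pi_ic_i(v_i^++v_i^-)/2$ and $\kappa=\beta^2\bar v/(1-\beta)$. Let $Q$ denote the right-hand side of (5). Then

$$
\underline Q(x')=y'+\beta c_{i'}\max_{u'}q_{i'}(\omega'_{u'})+\kappa.
$$

Taking expectations and using (4),

$$
\sum_{x'}P_u(x,x')\underline Q(x')
=c_ig_i(\omega_u)+\beta\bar v+\beta\pi_{i^+}c_{i^+}\Delta_{i^+}b_i(\omega_u)+\kappa
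=c_iq_i(\omega_u)+\beta\bar v+\kappa .
$$

Since $\beta^2\bar v+\beta\kappa=\kappa$, it follows that $TQ=Q$. Hence $Q=Q^*$. $\square$

## B Proofs of Thm. 2.2 and Thm. 1.1

Set

$$
L=n,\qquad m=\lceil\log_2(1024L/\beta)\rceil,\qquad \eta=2^{1-m},\qquad K=2^{mk},\qquad D=\lceil m\sqrt k\,\rceil .
$$

Then $\eta\le\beta/(512L)\le1/1024$.

### B.1 One level

Let $\Omega$ consist of all $\omega=(B_j,z_j)_{j=1}^k$ with $B_j\in\mathbb F_2^{m\times h}$ and $z_j\in\mathbb F_2^m$. Split a secret $s\in\mathbb F_2^n$ into blocks $s^1,\dots,s^k$ of length $h$, and set

$$
w_j=B_js^j+z_j,\qquad w=(w_1,\dots,w_k).
$$

If $\omega$ is uniform then so is $w$, for every $s$.

Let $e$ be the first unit vector of $\mathbb F_2^m$, and let $\mathcal C=\mathbb F_2^m\setminus\{0,e\}$. Define

$$
\chi_s(\omega)=(-1)^{\sum_je\cdot w_j},\qquad
\mu_s^\sigma(\omega)=\frac{1+\frac\sigma2\chi_s(\omega)}{|\Omega|},\qquad
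g_s(\omega)=\frac12\prod_{j=1}^k\Big(\frac1{|\mathcal C|}\sum_{\lambda\in\mathcal C}(-1)^{\lambda\cdot w_j}\Big).
$$

With $\mathsf T_D$ the Chebyshev polynomial of degree $D$, define

$$
q_s(\omega)=\frac{\mathsf T_D\big(|\{j:w_j=0\}|/(k-1)\big)}{2\,\mathsf T_D\big(k/(k-1)\big)} .
$$

**Lemma B.1.** *Both $g_s$ and $q_s$ are uniformly within $\eta$ of $\frac12\mathbb 1\{w=0\}$. The quantities $v^\pm$ in (4) do not depend on $s$, and*

$$
\Delta\ge\tfrac1{16},\qquad \tfrac12(v^++v^-)\ge0.29-\eta .
$$

*Proof.* Both functions equal $\frac12$ when $w=0$. Suppose that $w_j\ne0$ for some $j$.

The sum of $(-1)^{\lambda\cdot w_j}$ over all $\lambda\in\mathbb F_2^m$ vanishes. The $j$th factor of $g_s$ therefore has modulus at most $2/(2^m-2)$, and $|g_s|\le1/(2^m-2)\le\eta$.

The numerator of $q_s$ has modulus at most one. For $x\ge1$ we have $2\mathsf T_D(x)\ge(x+\sqrt{x^2-1})^D$, so the denominator is at least $(1+k^{-1/2})^D\ge2^{D/\sqrt k}\ge2^m$. Hence $|q_s|\le\eta$.

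The law of $w$ under $\mu_s^\sigma$ does not depend on $s$, and it gives $w=0$ probability $(1+\sigma/2)/K$. Let $p^\sigma$ be the probability that this occurs at least once in $K$ draws. Then

$$
p^+\ge1-\exp(-\tfrac32)>0.77,\qquad 0.39<1-\exp(-\tfrac12)\le p^-\le0.5 .
$$

The stated bounds follow from $|v^\sigma-p^\sigma/2|\le\eta$. $\square$

Let $\mathcal D$ be the set of all functions

$$
\omega\mapsto(-1)^{\sum_{j\in S}\lambda_j\cdot(B_jt_j+z_j)},\qquad |S|\le D,\quad \lambda_j\in\mathbb F_2^m\setminus\{0\},\quad t_j\in\mathbb F_2^h .
$$

This dictionary does not depend on $s$, and it contains the constant function.

**Lemma B.2.** *The set $\mathcal D$ is orthonormal under the uniform law on $\Omega$. It has at most $2(k2^{m+h})^D$ elements, and its span contains $q_s$ for every $s$.*

*Proof.* The exponent is a linear form in $\omega$. Its coefficient on $z_j$ is $\lambda_j$, and its coefficient on $B_j$ is $\lambda_jt_j^{\mathsf T}$. Distinct indices thus give distinct characters of $\Omega$, and these are orthonormal. Their number is at most $\sum_{i\le D}(k2^{m+h})^i$.

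The function $q_s$ is a polynomial of degree at most $D$ in the indicators

$$
\mathbb 1\{w_j=0\}=2^{-m}\sum_\lambda(-1)^{\lambda\cdot w_j},
$$

and it may be taken multilinear. Expanding gives a combination of elements of $\mathcal D$ with $t_j=s^j$. $\square$

The next lemma shows that a level can be simulated without its secret.

**Lemma B.3.** *There is a polynomial-time procedure that takes a sign $\sigma$ and two LPN samples, and returns $(\omega,\hat y)\in\Omega\times\{\pm1\}$ such that:*

*(i) In the planted case with secret $s$, $\omega\sim\mu_s^\sigma$ and $\mathsf E[\hat y\mid\omega]=g_s(\omega)$.*

*(ii) In the null case, $(\omega,\hat y)$ is uniform.*

*Proof.* Let the samples be $(a,\ell)$ and $(a',\ell')$, with $a$ and $a'$ split into blocks $a_j$ and $a'_j$. Draw a fair sign $\hat y$ and independent uniform $\lambda_1,\dots,\lambda_k\in\mathcal C$. Choose $\omega$ uniformly subject to

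$$
e^{\mathsf T}B_j=a_j^{\mathsf T},\qquad \lambda_j^{\mathsf T}B_j=(a'_j)^{\mathsf T}\qquad(1\le j\le k),
$$

$$
\sum_je\cdot z_j=\ell+\mathbb 1\{\sigma=-1\},\qquad \sum_j\lambda_j\cdot z_j=\ell'+\mathbb 1\{\hat y=-1\}.
$$

The vectors $\lambda_j$ are then discarded.

Condition on $\hat y$ and the $\lambda_j$. Since $e$ and $\lambda_j$ are linearly independent, so are the constraints. The matrices $B_j$ are therefore independent and uniform. In the null case the $z_j$ are also uniform and independent of the $B_j$, which proves (ii).

In the planted case, with noise bits $\epsilon$ and $\epsilon'$, the constraints on $z$ read

$$
\sum_je\cdot w_j=\epsilon+\mathbb 1\{\sigma=-1\},\qquad \sum_j\lambda_j\cdot w_j=\epsilon'+\mathbb 1\{\hat y=-1\}.
$$

The conditional density of $\omega$ with respect to the uniform law is thus

$$
\Big(1+\tfrac\sigma2\chi_s(\omega)\Big)\Big(1+\tfrac{\hat y}2(-1)^{\sum_j\lambda_j\cdot w_j}\Big).
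$$

Averaging over the $\lambda_j$ gives $(1+\frac\sigma2\chi_s)(1+\hat y\,g_s)$, which proves (i). $\square$

### B.2 The family of models

The family is indexed by secrets $s_1,\dots,s_L\in\mathbb F_2^n$. In Section 2.2, take

$$
\pi_1=\tfrac12,\qquad \pi_i=\frac1{2(L-1)}\ \ (i\ge2),\qquad c_i=2^{-i-1},\qquad q_i=q_{s_i},\qquad \mu_i^\pm=\mu_{s_i}^\pm .
$$

For $i<L$, take $i^+=i+1$ and $g_i=g_{s_i}$. At the last level take $L^+=L$ and $g_L=q_L$, so that $b_L=0$. By Lemma B.1, for $i<L$,

$$
|b_i|\le\frac{2\cdot2\eta\cdot2L\cdot16}{\beta}\le\frac14 .
$$

Hence Prop. 2.1 applies.

The basis consists of $y$ together with the functions

$$
\pi_l^{-1/2}\,\mathbb 1\{i=l\}\,F(\omega_u),\qquad 1\le l\le L,\quad F\in\mathcal D .
$$

Thus $d=1+L|\mathcal D|$, and (6) holds. Property B1 follows from (5) and Lemma B.2.

Under $\nu$, the sign $y$ is fair and independent of the rest of the state. Each single $\omega_u$ is uniform given the level, because $\frac12(\mu^+_s+\mu^-_s)$ is uniform. The basis is therefore orthonormal. Also $\|\psi\|^2\le1+2L|\mathcal D|\le2d$, so B3 holds.

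### B.3 The reduction

Draw the secrets independently and uniformly. Run the agent, take one further transition, and define

$$
S=Y_{N+1}\,\mathbb 1\{I_N=1\}.
$$

*Step 1: small loss makes $S$ biased.* Level 1 is not the successor of any level, so it is always entered with a fair $\sigma$. At this level, (5) gives

$$
\Gamma(x,u)=\beta c_1\big[\max_{u'}q_1(\omega_{u'})-q_1(\omega_u)\big].
$$

Moreover $\Gamma\ge0$ at every level. Since $|g_1-q_1|\le2\eta$ and the loss is at most $\beta/100$, Lemma B.1 gives

$$
\mathsf E[S]=c_1\mathsf E\big[g_1(\omega_{U_N})\mathbb 1\{I_N=1\}\big]
\ge c_1\pi_1\Big(\frac{v^++v^-}2-2\eta\Big)-\frac1{100}
\ge\frac{0.29-3\eta}8-\frac1{100}>0.025. \tag{8}
$$

*Step 2: hybrid models.* For $0\le t\le L$, define a model $H_t$ as follows. The same rules apply to the initial state.

- Levels $i\le t$ use $\mu^\pm_{s_i}$ and $b_i$ as above. On leaving such a level, $y'$ has mean $c_ig_{s_i}(\omega_u)$.
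- At levels $i>t$, the $\omega_u$ are uniform, whatever the value of $\sigma$. On leaving such a level, $y'$ and $\sigma$ are fair.

Let $e_t$ be the mean of $S$ when the agent runs in $H_t$. The agent is cut off after time $t_{\rm run}$, and any remaining actions are chosen arbitrarily. In $H_0$ the states are i.i.d. and independent of earlier actions, so $e_0=0$.

The model $H_L$ differs from the true model only in the mean of $y'$ on leaving level $L$. The two transition laws are within $c_L\eta$ in total variation. There are $N+1\le2^n$ transitions and $c_L=2^{-n-1}$, so the mean of $S$ changes by at most $\eta$. By (8),

$$
e_L-e_0>0.02. \tag{9}
$$

*Step 3: adjacent hybrids.* In $H_t$ with $t\ge1$, the function $b_t$ has no effect. If $t<L$, it only biases $\sigma$ on entry to level $t+1$, which ignores $\sigma$. If $t=L$, it is zero. The secret $s_t$ is therefore used for only two purposes: to draw the $\omega_u$ at level $t$, and to draw $y'$ on leaving that level.

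Given access to LPN samples, choose $t$ uniformly from $\{1,\dots,L\}$ and draw $s_1,\dots,s_{t-1}$. Simulate the levels below $t$ using these secrets, and the levels above $t$ using uniform bits. Simulate level $t$ as follows:

- On entering with sign $\sigma$, apply Lemma B.3 independently $K$ times to obtain pairs $(\omega_u,\hat y_u)$. Show only the $\omega_u$ to the agent.
- If the agent chooses $u$, set $y'=\hat y_u$ with probability $c_t$, and otherwise draw a fair sign. Draw the next $\sigma$ fair.

By Lemma B.3, this simulates $H_t$ in the planted case and $H_{t-1}$ in the null case. Accept with probability $(1+S)/2$. By (9), the two acceptance probabilities differ by

$$
\frac1{2L}\sum_{t=1}^L(e_t-e_{t-1})>\frac1{100n}.
$$

*Step 4: running time.* There are $K$ possible values of $w$. The rational number $\Delta$ can thus be computed in time $\mathrm{poly}(d,K)$, and so can every probability used in the simulation. Each simulated step, including evaluation of the basis, takes time $\mathrm{poly}(d,K)$. Implementing the biased coins with $\mathrm{poly}(d,K)$ fair bits changes the acceptance probabilities by less than the slack in (9). This proves Thm. 2.2. $\square$

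**Proof of Thm. 1.1.** Pad the LPN dimension to the next cube $n=h^3$, by appending random coordinates and secret bits of one's own. Apply Thm. 2.2 with $k=h^2$. A polynomial-time agent then runs in time $\exp(O(n^{2/3}\log n))$. This is less than $2^n$ for large $n$, so the theorem applies. $\square$

## C Proof of Thm. 2.3

We use a single level, which is its own successor.

### C.1 The family of models

Set

$$
\eta=\beta/100,\qquad t=\lceil2\eta^{-2}\log(2K/\eta)\rceil,\qquad k=\lfloor c'\log K\rfloor.
$$

The number of subsets of $\{1,\dots,t\}$ of size at most $k$ is $M_0\le(3t/k)^k$. Since $t=O(\log K)$, we can fix $c'>0$ small and $K_0$ large so that, for $K\ge K_0$,

$$
2\le k\le t,\qquad M_0\le\eta K .
$$

Take $c=c'/6$, so that $c\log K\le k/3$.

For $w\in\{\pm1\}^t$, let $\bar w$ be the average of its entries, and let $E=\{|\bar w|>\eta\}$. By Hoeffding's inequality, $\mathsf P(E)\le\eta/K$ under the uniform law. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. Define

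$$
G=(I-\Pi)(\bar w\,\mathbb 1_E),\qquad H_+=\frac{2^t}K\,(I-\Pi)\mathbb 1\{\bar w=1\},\qquad H_-=0 .
$$

For any function $F$ we have $\|\Pi F\|_\infty\le M_0\,\mathsf E|F|$. Consequently,

$$
|G-\bar w|\le2\eta,\qquad |H_+|\le\eta\ \text{ if }\bar w\ne1,\qquad 1+H_+\ge\max(1,2^t/K)\ \text{ if }\bar w=1. \tag{10}
$$

Let $\Omega$ be the set of sign arrays with $t+k+1$ rows and $D$ columns, where $D$ will tend to infinity. A secret $s$ selects one entry in each row. Let $w$ be the vector of the first $t$ selected entries, and let $\chi$ be the product of the other $k+1$.

Define $\mu^\sigma$ by its density $m^\sigma$ with respect to the uniform law, and define $q$ and $g$, as follows:

$$
m^\sigma=(1+\sigma\chi)(1+H_\sigma),\qquad q=\frac{\bar w}2,\qquad g=\frac{G+H_\chi}{2(1+H_\chi)} .
$$

By (10),

$$
|g-q|=\frac{|G-\bar w+H_\chi(1-\bar w)|}{2(1+H_\chi)}\le3\eta .
$$

Call a function *hidden* if it is a combination of monomials of degree greater than $k$ in the entries selected by $s$. Both

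$$
m^\sigma-1=H_\sigma+\sigma\chi(1+H_\sigma)\qquad\text{and}\qquad g\,m^\sigma=\tfrac12(1+\sigma\chi)(G+H_\sigma) \tag{11}
$$

are hidden. In particular, $\mu^\sigma$ is a pmf whose moments of order at most two agree with those of the uniform law.

Under $\mu^-$ the vector $w$ is uniform, so $0\le v^-\le\frac12(\eta+K\mathsf P(E))\le\eta$.

Under $\mu^+$ the event $\{\bar w=1\}$ has probability at least $1/K$, and $\mathsf E|\bar w|\le t^{-1/2}\le\eta$. For $K$ draws,

$$
\max_u\bar w_u\ge\mathbb 1\{\bar w_u=1\text{ for some }u\}-|\bar w_1|.
$$

Hence $v^+\ge\frac12(0.63-\eta)\ge0.31$, and $\Delta\ge0.15$.

Take $L=1$ and $c_1=\frac14$ in Section 2.2. Then $|b_1|\le3\eta/(0.15\beta)<\frac14$, so Prop. 2.1 applies. Let the basis consist of $1$, $y$, and all entries of $\omega_u$, so that $d=2+(t+k+1)D$. Properties B1 and B3 follow from (5) and (11).

### C.2 Orthogonality

Let $\mathsf P_s$ be the steady-state law of $(X_0,U_0,\dots,X_W,U_W)$ for the secret $s$. Let $\mathsf P_0$ be the uniform law, and let $\Lambda_s=d\mathsf P_s/d\mathsf P_0$.

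The steady-state law of $X_0$ is a mixture of transition laws. It follows that $\Lambda_s$ depends only on the rewards, the actions, and the entries selected by $s$. It is also bounded by a constant $\bar\Lambda$ that depends on $\beta$, $K$ and $W$, but not on $D$.

**Lemma C.1.** *There is a constant $C$, independent of $D$, such that for every $F$ with $|F|\le1$,*

$$
\operatorname*{average}_s\ \big(\mathsf E_s[F]-\mathsf E_0[F]\big)^2\le C\,d^{-k-1}.
$$

*Proof.* Suppose that $s$ and $s'$ agree in at most $k$ rows. A function that is hidden for $s$ then has conditional mean zero, under the uniform law, given the entries selected by $s'$.

Consider the two-sided stationary process for $s$. Let $O_n$ collect the entries selected by $s'$ in the $K$ arrays at time $n$. Condition on everything before time $n$, on $Y_n$, and on the sign $\sigma$ used to generate $X_n$. The conditional density of $(\omega_1,\dots,\omega_K,U_n,Y_{n+1})$ with respect to the uniform law is

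$$
\Big(m^\sigma(\omega_{U_n})+\tfrac14Y_{n+1}\,(g\,m^\sigma)(\omega_{U_n})\Big)\prod_{u\ne U_n}m^\sigma(\omega_u).
$$

By (11), the triple $(O_n,U_n,Y_{n+1})$ is conditionally uniform. All earlier triples are determined by the conditioning, so the triples are i.i.d. and uniform.

Since $\Lambda_{s'}$ is a function of these triples, $\mathsf E_s[\Lambda_{s'}]=1$. Equivalently, $\Lambda_s-1$ and $\Lambda_{s'}-1$ are orthogonal in $L_2(\mathsf P_0)$.

Now consider the Gram matrix of the functions $\Lambda_s-1$. Its entries have modulus at most $\bar\Lambda$. In each row, the fraction of nonzero entries is at most $2^{t+k+1}D^{-k-1}$. Its largest eigenvalue, divided by the number of secrets, is therefore at most $\bar\Lambda\,2^{t+k+1}D^{-k-1}$. The lemma follows, because $\mathsf E_s[F]-\mathsf E_0[F]=\mathsf E_0[F(\Lambda_s-1)]$ and $\mathsf E_0[F^2]\le1$. $\square$

### C.3 Completion of the proof

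Let $\tau_0=d^{-k/3}\le\tau$. Answer each query with $\mathsf E_0[F]$ when this is admissible, and with the true mean otherwise.

Fix the internal randomness of the algorithm. Let $F_1,\dots,F_J$ be its queries, and $\phi$ its output, when every answer is $\mathsf E_0[F]$. Add the function

$$
F_{J+1}=Y_1\,\mathbb 1\{U_0=\phi(X_0)\},
$$

which has mean zero under $\mathsf P_0$.

Call $s$ *typical* if $|\mathsf E_s[F_j]-\mathsf E_0[F_j]|\le\tau_0$ for all $j\le J+1$. By Lemma C.1 and Markov's inequality, the fraction of atypical secrets is at most

$$
(J+1)\,C\,d^{-k-1}\tau_0^{-2}\le2C/d.
$$

For typical $s$ the algorithm outputs $\phi$, and

$$
\mathsf E_s[g(\omega_{\phi(X_0)})]=4K\,\mathsf E_s[F_{J+1}]\le4K\tau_0 .
$$

In steady state, $\sigma=+1$ with probability at least $\frac38$. Since $v^-\ge0$, (5) shows that the steady-state loss is at least

$$
\frac\beta4\Big(\frac38v^+-3\eta-4K\tau_0\Big),
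$$

which exceeds $\beta/50$ for large $D$. Averaging over $s$ and over the internal randomness, the expected loss exceeds $\beta/100$ for some $s$ once $D$ is large. $\square$

## D Proof of Thm. 2.4

Let $\|\cdot\|_p$ be the norm of $L_p(\varpi)$, and set $\rho=\beta K^{1/p}\le\sqrt\beta$. By Jensen's inequality and stationarity,

$$
\|TQ-TQ'\|_p^p\le\beta^p\,\mathsf E_\varpi\big[\max_u|Q-Q'|^p(X,u)\big]\le\rho^p\|Q-Q'\|_p^p. \tag{12}
$$

Properties B1 and B3 give $\|\theta^*\|\le R$. Let

$$
v=(\theta^*,1)^{\otimes(p-1)},\qquad G=(2d+R^2)^{(p-1)/2},\qquad F=2RG.
$$

Then $\|v\|\le G$ and $\|\zeta\|\le G$. The integrand in $\bar f$ has norm at most $F$, and $F\ge2$.

**Lemma D.1.** *For every $w$,*

$$
\langle w,\bar f(w)\rangle\le F,\qquad \langle v,\bar f(w)\rangle\ge(1-\rho)\|Q^*-Q^w\|_p^p .
$$

*Proof.* The target $r+\beta\underline Q^w$ lies in $[-R,R]$. In the two endpoint cases defining $Q^w$, the product of the temporal difference and $\mathcal P(Q^w(z))$ is therefore non-positive. In the remaining case it is at most $2R\le F$. This proves the first bound.

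For the second, put $\delta=Q^*-Q^w$. Then

$$
\langle v,\zeta(z,Q^w(z))\rangle=\delta(z)^{p-1},\qquad TQ^w-Q^w=\delta+(TQ^w-TQ^*).
$$

Since $p$ is even, Hölder's inequality and (12) give the result. $\square$

Suppose that

$$
\|\hat f_j-\bar f(w_j)\|\le F/M,\qquad 0\le j<M. \tag{13}
$$

Then $\|\hat f_j\|\le2F$ and $\|w_j\|\le2FM$. The first bound in Lemma D.1 gives

$$
\|w_{j+1}\|^2-\|w_j\|^2\le2F+4F^2+4F^2\le9F^2,
$$

so that $\|w_M\|\le3F\sqrt M$. The second bound gives

$$
(1-\rho)\sum_{j<M}\|Q^*-Q^{w_j}\|_p^p\le\langle v,w_M\rangle+GF\le4GF\sqrt M .
$$

A greedy policy for $Q$ has steady-state loss at most

$$
2\,\mathsf E_\varpi\big[\max_u|Q^*-Q|(X,u)\big]\le2K^{1/p}\|Q^*-Q\|_p .
$$

By Jensen's inequality, the steady-state loss averaged over $j$ is at most

$$
\frac2{\sqrt\beta}\Big(\frac{4GF}{(1-\rho)\sqrt M}\Big)^{1/p}.
$$

This is at most $\varepsilon/8$ for some $M=(d/\varepsilon)^{O(p)}$, and $p=O(\log K)$.

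*Proof of (i).* Query each of the $(d+1)^{p-1}$ coordinates of $\bar f(w_j)/F$ with tolerance $M^{-1}(d+1)^{-p}$. This guarantees (13).

*Proof of (ii).* Estimate each $\bar f(w_j)$ by an average over a new block of $B$ consecutive transitions. The chain mixes at rate $2^{-n}$, so the conditional mean-square error is $O(F^2/B)$. By Chebyshev's inequality, (13) fails with probability $O(M^3/B)$. Since $\Gamma\le2R$, a choice $B=O(M^3/\varepsilon)$ makes the contribution of this event to the loss at most $\varepsilon/2$.

After training, take one more transition and apply the output policy. By B2, the conditional law of the new state is at most four times the state marginal of $\varpi$. The loss is thus at most $4(\varepsilon/8)+\varepsilon/2=\varepsilon$.

Each evaluation of $Q^{w_j}$ takes $O(\log(pRGFM))$ bisection steps. The total number of operations is therefore $(d/\varepsilon)^{O(\log K)}$. $\square$
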